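# Limits of variable importance for weakly heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaled treatment effect variable importance measure (TE-VIM) is the share of the variance of the conditional average treatment effect (CATE) that is lost when some covariates are removed. We determine how accurately this share can be estimated when that variance is small. We consider a randomized trial with a bounded outcome, $p$ covariates on the unit cube whose density is known only to lie in $[m,M]$, and full and reduced CATEs of Hölder smoothness $\gamma<p/4$. Heterogeneity is detectable once the CATE variance exceeds $n^{-4\gamma/(4\gamma+p)}$ in order, but uniformly consistent estimation of the share requires a variance of $n^{-2\gamma/p-o(1)}$. Infinitely many thresholds separate these levels. Between the $J$th threshold and the next, the minimax mean absolute error converges to exactly $\frac12\{(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)\}^J$ if at most half of the covariates are retained. For other covariate sets we determine it within a factor of eight. We also find the sharp ratio at which two complementary groups of covariates can be ranked, and extend the lower bound for the share to unknown propensity scores.

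Keywords: Causal inference; Chebyshev polynomials; Effect modification; Minimax lower bounds.

## 1 Introduction

Investigators who find that a treatment works better for some patients than for others will want to know which characteristics account for the difference. Hines, Diaz-Ordaz and Vansteelandt (2022) gave this question a nonparametric formulation. Let $\tau(x)=E(Y^1-Y^0\mid X=x)$ be the CATE, and let $\tau_s(x)=E\{\tau(X)\mid X_{-s}=x_{-s}\}$ be the reduced CATE that omits the covariates indexed by $s$. Their TE-VIM and scaled TE-VIM are
$$
\Theta_s=E[\{\tau(X)-\tau_s(X)\}^2],\qquad \Psi_s=\Theta_s/\Theta_p,
$$
where $\Theta_p=\mathrm{var}\{\tau(X)\}$ is the variance of the treatment effect (VTE) of Levy et al. (2021).

The denominator sets $\Psi_s$ apart from its regression counterpart, which is scaled by the outcome variance (Williamson et al., 2021). The VTE may be close to zero, and is itself hard to estimate. The theory of Hines et al. treats it as fixed and positive. Their scaled estimates deteriorate in a simulation with weak heterogeneity, and in their trial example the cross-fitted confidence intervals for the VTE contain zero. They advise checking the VTE estimate before reporting $\Psi_s$. This leaves open how much heterogeneity is needed, and whether a better estimator would remove the difficulty.

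We show that part of the difficulty can be removed. Whatever learners it uses, the cross-fitted VTE estimator can fail when the VTE is below the minimax squared error of CATE estimation. Higher-order estimators remain consistent at polynomially smaller VTEs.

The remaining part affects every estimator. Suppose that the covariate density is only known to lie in $[m,M]$, that $\tau$ and $\tau_s$ have smoothness $\gamma<p/4$, and that at most half of the covariates are retained. In a trial with bounded outcomes, we prove that for every $J\ge1$,
$$
\inf_{\hat\Psi_s}\ \sup_{\Theta_p\ge n^{-r}}E|\hat\Psi_s-\Psi_s|\ \longrightarrow\ \frac12\left(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\right)^{J}
\quad\text{if}\quad
\frac{2\gamma(J+2)}{4\gamma+(J+1)p}<r<\frac{2\gamma(J+1)}{4\gamma+Jp}.
$$
Throughout these ranges, heterogeneity can be detected with error probability tending to zero, and the VTE can be estimated within a constant factor. Nevertheless, in the worst case $\Psi_s$ can only be located in an interval of fixed length.

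Recent work shows that rough covariate densities change minimax exponents for other estimands (Aronow and Lopatto, 2026; Hou and Li, 2026). Here we obtain the limiting risk itself, which to our knowledge is new for TE-VIMs. Our polynomial method is closest to that of Kong and Valiant (2018) for linear models.

Section 2 states the results, and Section 3 works through an example. Section 4 discusses earlier work and observational studies. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The model

We observe $n$ independent copies of $Z=(Y,A,X)\sim P$, with $|Y|\le1$, $A\in\{0,1\}$ and $X\in[0,1]^p$. We assume consistency and conditional exchangeability. The propensity score $\pi(x)\in[\epsilon,1-\epsilon]$ is known, so the pseudo-outcome
$$
\varphi=\frac{\{A-\pi(X)\}Y}{\pi(X)\{1-\pi(X)\}}
$$
is bounded and satisfies $E(\varphi\mid X)=\tau(X)$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$.

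Fix a nonempty set $s$, and let $q=p-|s|$ be the number of retained covariates. Put $V_s=\mathrm{var}\{\tau_s(X)\}=\Theta_p-\Theta_s$. The model $\mathcal M$ consists of the laws satisfying the following.

**(A1)** $X$ has a density $f$ with $m\le f\le M$, where $0<m<1<M$.

**(A2)** $\tau$ and $\tau_s$ lie in Hölder balls of radius $L$ and orders $\gamma$ and $\eta$ respectively, where $\eta\ge\gamma>0$.

These constants are fixed and known. We study $\mathcal M(\theta_n)=\{P\in\mathcal M:\Theta_p\ge\theta_n\}$ for a given positive sequence $\theta_n\to0$. We write $a_n\ll b_n$ when $a_n/b_n\to0$.

The thresholds for the VTE are
$$
t_J=\max_{1\le j\le J}n^{-r_j},\qquad r_j=\frac{2\gamma(j+1)}{4\gamma+jp}.
$$
If $\gamma<p/4$, then $r_j$ decreases strictly to $2\gamma/p$, and $t_J=n^{-r_J}$. Otherwise all the thresholds equal $t_1$. We say that $\theta_n$ is *on step $J$* when $t_J\ll\theta_n\ll t_{J+1}$. The associated constants are
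$$
\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\qquad e_J=\frac{2\rho^J}{1+\rho^{2J}},\qquad \Lambda_J=\frac{1+\rho^J}{1-\rho^J},
$$
with $\Lambda_0=\infty$ and $\Lambda_\infty=1$. Note that $\Lambda_J^2=(1+e_J)/(1-e_J)$.

Some upper bounds use one more condition, which is void when $q=0$.

**(A3)** $\theta_n\gg n^{-2\eta/q}$.

This follows from $\theta_n\gg t_1$ if either $q\le p/2+2\gamma$ or $\eta\ge q/2$. The first case includes every keep-one-in analysis. The second includes every Hölder class over which $\tau_s$ can be learned at the $o_P(n^{-1/4})$ rate assumed by Hines et al. For any $s$, including leave-one-out, (A3) holds on all but finitely many steps, because $2\eta/q>2\gamma/p$.

### 2.2 Estimators based on CATE learning

Hines et al. estimate the VTE by
$$
\hat\Theta_p=n^{-1}\sum_{i=1}^n\{(\hat\varphi_i-\hat\tau_p)^2-(\hat\varphi_i-\hat\tau_i)^2\}.
$$
Here $\hat\varphi_i$ is an augmented inverse propensity weighted pseudo-outcome, $\hat\tau_p$ is the sample mean of the $\hat\varphi_i$, and $\hat\tau_i$ is a fitted CATE at $X_i$. We consider the cross-fitted version with a fixed number of equal folds. It uses the true propensity score, and uniformly bounded outcome and CATE regressions fitted on the other folds.

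**Theorem 1.** *Suppose $n^{-1}\ll\theta_n\ll n^{-2\gamma/(2\gamma+p)}$. For any such learners there are laws $P_n\in\mathcal M$, with uniform covariates and $\Theta_p=\theta_n$, under which $\max(\hat\Theta_p,0)/\Theta_p\to0$ in probability.*

The denominator of their scaled estimator thus misses heterogeneity that is too weak to learn. Every $t_J$ is polynomially smaller than $n^{-2\gamma/(2\gamma+p)}$.

### 2.3 TE-VIM estimation

#### 2.3.1 Estimation of $\Theta_s$

Consider a small cube on which $f=u$ and the centered CATE is nearly constant. Its contribution to the VTE is proportional to $u$ times the squared centered CATE. Estimating that square takes two observations from the cube, and $l$-tuples occur at a rate proportional to $u^l$. Tuples of size at most $J+1$ therefore estimate the contribution with $u$ replaced by a combination of $u^2,\dots,u^{J+1}$. We choose this combination to minimize the relative error.

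Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$
w_j(u)=1-e_j\,T_j\!\left(\frac{M+m-2u}{M-m}\right).
$$
Since $(M+m)/(M-m)=(\rho+\rho^{-1})/2$, the value of $T_j$ there is $1/e_j$. Hence
$$
w_j(0)=0,\qquad |w_j(u)-1|\le e_j\quad(m\le u\le M).\tag{1}
$$

Fix $J\ge1$, and set $h=1/\lceil t_J^{-1/(2\gamma)}\rceil$ and $h_s=\max(h,1/\lceil n^{1/q}\rceil)$. Let $\mathcal S$ be the space of piecewise polynomials of degree at most $\lceil\eta\rceil$ on the grid of cubes of side $h$. Let $\mathcal S_s$ be the analogous space of functions of $x_{-s}$, with side $h_s$. For $q=0$ it consists of the constants.

Let $\kappa$ and $\kappa_s$ be the kernels of the orthogonal projections onto these spaces under Lebesgue measure. They define operators
$$
\mathcal Kg(x)=E\{\kappa(x,X)g(X)\},\qquad \mathcal K_sg(x)=E\{\kappa_s(x,X)g(X)\}.
$$

**Algorithm: Chebyshev estimators of degrees $J$ and $D$**

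1. Let $\hat c$ be the mean of $\varphi$ in one half of the sample. Put $W=\varphi-\hat c$ and $g=\tau-\hat c$.
2. Expand the quantities
$$
\big\langle g,\{I-w_D(\mathcal K_s)\}\,w_J(\mathcal K)\,\{I-w_D(\mathcal K_s)\}g\big\rangle,\qquad \langle g,w_D(\mathcal K_s)g\rangle\tag{2}
$$
into terms $\langle g,\mathcal K_1\cdots\mathcal K_lg\rangle$, where each $\mathcal K_i$ is $\mathcal K$ or $\mathcal K_s$. By (1), $l\ge1$.
3. Estimate each term by averaging
$$
H=W_0\,\kappa_1(X_0,X_1)\cdots\kappa_l(X_{l-1},X_l)\,W_l\tag{3}
$$
over all ordered tuples of distinct observations in the other half. Call the resulting estimates of (2) $\tilde\Theta_s$ and $\tilde V_s$, replacing negative values by zero.

**Theorem 2.** *Let $J\ge1$ and $0\le q<p$. Suppose $\theta_n\gg t_J$ and (A3) holds. If $D=D_n\to\infty$ slowly enough, then uniformly over $\mathcal M$,*
$$
|\tilde\Theta_s-\Theta_s|\le e_J\Theta_s+o_P(\Theta_p+\theta_n),\qquad \tilde V_s-V_s=o_P(\Theta_p+\theta_n).
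$$

Taking $q=0$ and $J=1$ shows that a VTE of larger order than $t_1$ can be detected, and estimated within a constant factor.

#### 2.3.2 Importance testing

Call two hypotheses *distinguishable* if the infimum, over tests, of the sum of the two worst-case error probabilities tends to zero. Call them *indistinguishable* if it tends to one.

**Theorem 3.** *Let $1\le q<p$ and $0\le\psi_0<\psi_1\le1$. Within $\mathcal M(\theta_n)$, consider the hypotheses $\Psi_s\le\psi_0$ and $\Psi_s\ge\psi_1$, and put*
$$
\mathrm{OR}=\frac{\psi_1(1-\psi_0)}{\psi_0(1-\psi_1)}\in(1,\infty].
$$

*(i) If $J\ge0$, $\theta_n\ll t_{J+1}$ and $\mathrm{OR}<\Lambda_J^2$, they are indistinguishable.*

*(ii) If $J\ge1$, $\theta_n\gg t_J$, (A3) holds and $\mathrm{OR}>\Lambda_J^2$, they are distinguishable.*

Under (A3), the resolution on step $J$ is therefore exactly $2\log\Lambda_J$ on the logit scale, wherever the hypotheses are placed. Zero importance corresponds to an infinite odds ratio, so it is distinguishable from any fixed positive share from the first step onwards.

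#### 2.3.3 Estimation of $\Psi_s$

Theorem 2 suggests reporting the interval
$$
\left[\frac{\tilde\Theta_s}{\tilde\Theta_s+(1+e_J)\tilde V_s},\ \frac{\tilde\Theta_s}{\tilde\Theta_s+(1-e_J)\tilde V_s}\right],\tag{4}
$$
with $0/0=0$. Our main result compares its midpoint with the minimax risk
$$
R_n=\inf_{\hat\Psi_s}\ \sup_{P\in\mathcal M(\theta_n)}E|\hat\Psi_s-\Psi_s|.
$$

**Theorem 4.** *Let $1\le q<p$.*

*(i) If $J\ge0$ and $\theta_n\ll t_{J+1}$, then $\liminf R_n\ge\rho^J/2$.*

*(ii) If $J\ge1$ and $\theta_n\gg t_J$, then $\limsup R_n\le4\rho^J$. If also (A3) holds, the midpoint of (4) has worst-case risk at most $\rho^J/2+o(1)$.*

*In particular, $R_n\to\rho^J/2$ on step $J$ under (A3).*

Two consequences do not need (A3). When $\gamma\ge p/4$, the limiting risk is $1/2$ for $\theta_n\ll t_1$ and zero for $\theta_n\gg t_1$. Detection and attribution then require the same amount of heterogeneity. When $\gamma<p/4$,
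$$
R_n\to0\quad\text{if and only if}\quad \theta_n\ge n^{-2\gamma/p-o(1)}.
$$
Indeed, this condition implies $\theta_n\gg t_J$ for every $J$. If it fails, part (i) applies for some $J$ along a subsequence.

#### 2.3.4 Ranking groups of covariates

An investigator may only wish to know which of two groups matters more, say biological or social factors. Partition the covariates into groups $G_1,G_2$ of sizes $p_1,p_2\ge1$, and let $V^{(i)}=\mathrm{var}[E\{\tau(X)\mid X_{G_i}\}]$. Since $V^{(1)}-V^{(2)}=\Theta_{G_1}-\Theta_{G_2}$, these quantities give the same ranking as the TE-VIMs.

Define the thresholds for group $i$ by replacing $p$ with $p_i$. Say that the group is on step $\infty$ if $\theta_n$ is of larger order than each of its thresholds.

**Theorem 5.** *Assume (A1), and that $\tau$ and both reduced CATEs lie in Hölder balls of order $\gamma$ and radius $L$. Let group $i$ be on step $J_i\in\{1,2,\dots,\infty\}$, and let $\lambda>1$. The hypotheses*
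$$
V^{(1)}\ge\max(\lambda V^{(2)},\theta_n)\qquad\text{and}\qquad V^{(2)}\ge\max(\lambda V^{(1)},\theta_n)
$$
*are distinguishable if $\lambda>\Lambda_{J_1}\Lambda_{J_2}$, and indistinguishable if $\lambda<\Lambda_{J_1}\Lambda_{J_2}$.*

With both groups on the first step, the critical ratio is $M/m$. Below it, no procedure asymptotically ranks the groups better than a coin toss in the worst case.

## 3 Worked example

Take eight covariates, Lipschitz CATEs ($\gamma=\eta=1$), and $1/2\le f\le2$, so that $\rho=1/3$. Let $\theta_n=n^{-r}$. The table applies to every set with $1\le q\le6$. For leave-one-out it applies when $r<2/7$ or $r>1/3$.

| Exponent | Limit of $R_n$ | Critical odds ratio |
|---|---|---|
| $r>1/3$ | $1/2$ | $\infty$ |
| $3/10<r<1/3$ | $1/6$ | $4$ |
| $2/7<r<3/10$ | $1/18$ | $25/16$ |
| $5/18<r<2/7$ | $1/54$ | $196/169$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $0<r\le1/4$ | $0$ | $1$ |

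By Theorem 1, the cross-fitted VTE estimator can already fail once $r>1/5$.

On the first step, shares of 34% and 66% are indistinguishable. To see why, place small bumps of random sign in the CATE. In one population they occupy a fraction $c$ of the cubes, all with density near $2$. In another they occupy a fraction near $16c$, all with density near $1/2$. The same number of pairs of patients then share a bump in both populations, and triples are too rare to be informative. Yet the bumps contribute nearly four times as much variance in the second population.

These statements are asymptotic. The later exponents are close together, and we do not claim that separate steps would be visible at usual trial sizes.

## 4 Related work and extensions

### 4.1 Quadratic functionals and rough densities

The first threshold $t_1$ is the classical nonparametric detection boundary (Ingster, 1993). Lundborg et al. (2024) obtain minimax optimal tests of zero importance in regression under further regularity conditions. For treatment effects, Li, Hubbard and van der Laan (2023) develop targeted TE-VIM estimators, and Yu (2026) tests for zero VTE under fourth-root rates for the CATE.

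The statistics (3) have the chain form of the higher-order estimators of Robins et al. (2008), whose fastest rates require a smooth covariate density. If $f$ is known, our kernels can be taken to be projections in $L_2(P)$, with $w_j(u)$ replaced by $u$. The proof of Theorem 2, applied separately to $\Theta_p$ and $V_s$, then gives consistency as soon as $\theta_n\gg t_1$. The steps are thus due to the unknown density. Their endpoint $n^{-2\gamma/p}$ is the familiar bias of undersmoothed series estimators (Newey and Robins, 2018).

Several ideas in the proofs are borrowed. Kong and Valiant (2018) approximate an inverse covariance matrix by polynomials to estimate explained variance in linear models. They prove upper and lower bounds relating accuracy to the exponent of the sample size. The pairing of polynomial approximation with moment-matching priors comes from Lepski, Nemirovski and Spokoiny (1999), and Wu and Yang (2019) use it with Chebyshev polynomials and Poisson sampling.

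Under densities that are only bounded above and below, Aronow and Lopatto (2026) match density-weighted moments to find the minimax exponent for a constant noise variance. Hou and Li (2026) find the exponent for the CATE at a point. Those results concern absolute error. Theorems 3–5 concern ratios of vanishing variances and identify exact limiting constants.

### 4.2 Observational studies

The upper bounds extend to unknown propensity scores when a bounded pseudo-outcome $\hat\varphi$, fitted on an independent sample, satisfies $\|E(\hat\varphi\mid X)-\tau\|=o_P(n^{-1/2})$ uniformly. This is the role of the product-rate condition of Hines et al. The substitution changes the quantities (2) by $o_P(\Theta_p+\theta_n)$, and the variance bound in Appendix A is unaffected.

Under overlap alone, confounding creates the obstacle even when the covariate law is known.

**Theorem 6.** *Modify $\mathcal M$ so that $X$ is known to be uniform, while $\pi$ is an unknown function with values in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. Then Theorems 3(i) and 4(i) hold with*
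$$
\rho=\frac{\sqrt{1-\epsilon}-\sqrt\epsilon}{\sqrt{1-\epsilon}+\sqrt\epsilon},
$$
*even if $E(Y\mid A=0,X)$ is known to be zero.*

We do not claim that this constant is sharp.

## 5 Conclusion

Under (A1)–(A2), scaled TE-VIMs can be estimated consistently at levels of heterogeneity where the CATE cannot be learned. Theorem 4 shows how far this improvement goes. When $\gamma<p/4$, strong evidence of heterogeneity does not by itself justify a precise statement about shares, and under (A3) the interval (4) describes the remaining uncertainty. We have not determined the exact limit when (A3) fails or when $\theta_n$ is of the same order as a threshold. Adaptation to unknown smoothness also remains open.

## Appendix A: Upper bounds

Constants $C$ do not depend on $n$ or $P$.

### A.1 Proof of Theorem 2

Fix $D$ and condition on $\hat c$. Put $g_s=\tau_s-\hat c=E(g\mid X_{-s})$. Then
$$
\|g\|^2=\Theta_p+O_P(n^{-1}),\qquad \langle g,g_s\rangle=V_s+O_P(n^{-1}),
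$$
and $n^{-1}\le t_J\ll\theta_n$. Before truncation, the estimators are unbiased for (2). Truncation can only reduce their errors.

**The remainder term.** Let $\Pi$ and $\Pi_s$ be the $L_2(P)$ projections onto $\mathcal S$ and $\mathcal S_s$. The operator $\mathcal K$ is self-adjoint and vanishes on the orthogonal complement of $\mathcal S$. In a Lebesgue-orthonormal basis of $\mathcal S$, its matrix is the Gram matrix of that basis under $P$. By (A1), the eigenvalues lie in $[m,M]$. The same reasoning applies to $\mathcal K_s$. Hence (1) gives
$$
(1-e_J)\Pi\preceq w_J(\mathcal K)\preceq(1+e_J)\Pi,\qquad \|w_D(\mathcal K_s)-\Pi_s\|_{\rm op}\le e_D.\tag{5}
$$

Let $b=h^\gamma+n^{-\eta/q}$, omitting the second term if $q=0$. Our assumptions give $b^2\ll\theta_n$. By Taylor's theorem, $\tau-\tau_s$ is within $Cb$ of $\mathcal S$, and $g_s$ is within $Cb$ of $\mathcal S_s$. Since $\Pi_sg=\Pi_sg_s$, the function $\Delta=g_s-w_D(\mathcal K_s)g$ satisfies
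$$
\|\Delta\|\le e_D\|g\|+Cb.
$$

The second quantity in (2) equals $\langle g,g_s\rangle-\langle g,\Delta\rangle$. The first equals $\langle d,w_J(\mathcal K)d\rangle$, where $d=\tau-\tau_s+\Delta$. By (5) it lies between $(1-e_J)\|\Pi d\|^2$ and $(1+e_J)\|\Pi d\|^2$. Moreover,
$$
\big|\,\|\Pi d\|-\Theta_s^{1/2}\big|\le\|\Delta\|+Cb.
$$
The quantities (2) therefore satisfy the conclusions of the theorem with an extra error $Ce_D\Theta_p$, where this $C$ does not depend on $D$.

**The variance term.** Let $k=h^{-p}$ and $k_s=h_s^{-q}$, with $k_s=1$ if $q=0$. Then $k_s\le C\min(k,n)$. In (3), write $k_i$ for $k$ or $k_s$ according to the type of $\kappa_i$. At most $J$ of the kernels are $\kappa$. Each kernel is symmetric and vanishes unless its arguments share a cube of its grid, so
$$
|\kappa_i|\le Ck_i,\qquad \sup_xE|\kappa_i(x,X)|\le C.\tag{6}
$$
In particular, each $\mathcal K_i$ is bounded in both the supremum norm and $L_2(P)$.

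By the decomposition of Hoeffding (1948), the average of (3) has variance at most
$$
C\sum_{\emptyset\ne\mathcal I\subseteq\{0,\dots,l\}}n^{-|\mathcal I|}\,E\{E(H\mid Z_i,\,i\in\mathcal I)^2\}.
$$
If $|\mathcal I|=1$, the conditional expectation is a bounded factor times a product of operators applied to $g$. Such a term is at most $C\|g\|^2/n$.

Now let $\mathcal I=\{i_0<\dots<i_j\}$ with $j\ge1$. Bound $W_0$ and $W_l$ by a constant, and integrate out the remaining variables using (6). This gives
$$
|E(H\mid Z_i,\,i\in\mathcal I)|\le C\prod_{r=1}^j\bar\kappa_r(X_{i_{r-1}},X_{i_r}),
$$
where $\bar\kappa_r$ is the composition of the absolute kernels between the two indices. By (6), $0\le\bar\kappa_r\le Ck_{i_r}$ and $\sup_xE\bar\kappa_r(x,X)\le C$. The term is therefore at most
$$
\frac Cn\prod_{r=1}^j\frac{k_{i_r}}n\ \le\ C\max_{1\le\ell\le J}\frac{k^\ell}{n^{\ell+1}}\ \le\ Ct_J^2.
$$
The last inequality uses $k\le Ct_J^{-p/(2\gamma)}$ and $t_J\ge n^{-r_\ell}$.

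For fixed $D$, the sampling error is thus $O_P(\|g\|n^{-1/2}+t_J)=o_P(\Theta_p+\theta_n)$, uniformly over $\mathcal M$. Since $e_D\to0$, a diagonal choice of $D_n$ completes the proof. ∎

The proof uses only that $\varphi$ is bounded with the stated conditional means. It therefore also applies, with $q=0$, to $\varphi$ and any subvector of $X$ whose reduced CATE has Hölder smoothness $\gamma$. Marginal densities inherit the bounds $m,M$.

### A.2 Proof of Theorems 3(ii) and 4(ii)

On $\mathcal M(\theta_n)$, under (A3), Theorem 2 gives
$$
(\tilde\Theta_s,\tilde V_s)/\Theta_p=\big((1+\delta)\Psi_s,\ 1-\Psi_s\big)+o_P(1)\tag{7}
$$
for some random $|\delta|\le e_J$. The sum of the two leading coordinates is at least $1-e_J>0$.

Up to $o_P(1)$, the statistic $\tilde\Theta_s/(\tilde\Theta_s+\tilde V_s)$ is thus at most $(1+e_J)\psi_0/(1+e_J\psi_0)$ under the first hypothesis. It is at least $(1-e_J)\psi_1/(1-e_J\psi_1)$ under the second. The latter bound is the larger exactly when $\mathrm{OR}>\Lambda_J^2$, which proves Theorem 3(ii).

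By (7), $\Psi_s$ is within $o_P(1)$ of the interval (4). With $x=\tilde\Theta_s/\tilde V_s$, the length of that interval is
$$
\frac{2e_J}{x+2+(1-e_J^2)/x}\le\frac{e_J}{1+\sqrt{1-e_J^2}}=\rho^J,
$$
and the length is zero if either estimate vanishes. As the loss is bounded, the midpoint has risk at most $\rho^J/2+o(1)$.

Without (A3), apply Theorem 2 with $q=0$ to $(\varphi,X_{-s})$ and to $(\varphi,X)$. The thresholds in the lower dimension are no larger than $t_J$. Up to $o_P(1)$, the ratio of the two estimates is $1-\Psi_s$ times a factor in $[\Lambda_J^{-2},\Lambda_J^2]$. Multiply the ratio by $2/(\Lambda_J^2+\Lambda_J^{-2})$ and truncate to $[0,1]$. The error in estimating $1-\Psi_s$ is then, up to $o_P(1)$, at most
$$
\frac{\Lambda_J^4-1}{\Lambda_J^4+1}=\frac{2e_J}{1+e_J^2}\le4\rho^J.\qquad∎
$$

### A.3 Upper bound in Theorem 5

Replace any infinite $J_i$ by a finite value so large that $\lambda>\Lambda_{J_1}\Lambda_{J_2}$ still holds. Apply Theorem 2 with $q=0$ to $(\varphi,X_{G_i})$, and divide the estimate by $(1-e_{J_i}^2)^{1/2}$. Up to $o_P(V^{(i)}+\theta_n)$, the result lies between $V^{(i)}/\Lambda_{J_i}$ and $\Lambda_{J_i}V^{(i)}$. Choosing the group with the larger estimate is therefore correct with probability tending to one, uniformly over both hypotheses. ∎

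## Appendix B: Lower bounds

### B.1 Matching moments

**Lemma 1.** *Let $J\ge0$ and $1<\lambda<\Lambda_J^2$. There are finitely supported nonnegative measures $\nu_0,\nu_1\le\nu$ on $(m,M)$, where $\nu$ is a probability measure with mean one, such that*
$$
\int u^l\,d\nu_0=\int u^l\,d\nu_1\quad(2\le l\le J+1),\qquad \int u\,d\nu_1=\lambda\int u\,d\nu_0>0.
$$

*Proof.* Write $\delta_u$ for a unit mass at $u$. For $J=0$, take $\nu=\nu_1=\delta_1$ and $\nu_0=\delta_1/\lambda$.

For $J\ge1$, choose $m<m'<1<M'<M$ so that the corresponding constant $e'_J$ satisfies $(1+e_J')/(1-e_J')>\lambda$. Let $u_0<\dots<u_J$ be the points of $[m',M']$ at which $T_J\{(M'+m'-2u)/(M'-m')\}$ equals $1,-1,1,\dots$ in turn. Put $\sigma_i=\prod_{j\ne i}u_j/(u_j-u_i)$, which has sign $(-1)^i$. Lagrange interpolation gives
$$
\sum_i\sigma_iQ(u_i)=Q(0)\quad\text{for every polynomial }Q\text{ of degree at most }J.\tag{8}
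$$
Hence $\sum\sigma_i=1$, $\sum|\sigma_i|=1/e_J'$, and $\sum\sigma_iu_i^l=0$ for $1\le l\le J$.

Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\sum_i(\sigma_i/u_i)\delta_{u_i}$. Their moments of orders $2,\dots,J+1$ agree, and their first moments have ratio $(1+e_J')/(1-e_J')$. Add the same multiple of $\delta_1$ to both to reduce this ratio to $\lambda$. Then multiply both by a small constant. Finally, form $\nu$ by adding to $\nu_0+\nu_1$ one atom near $1$, chosen to give total mass one and mean one. ∎

### B.2 Two close mixtures

Take disjoint cells $\mathcal C_c\subseteq[0,1]^p$ with volumes $v_c$, where $\max_cv_c\to0$. Let $g_c$ be supported in $\mathcal C_c$, with $|g_c|\le a\le1/4$. Let $\tau^0$ be a nonrandom function with $|\tau^0|\le1/2$. To each cell attach an order $J_c$ and a triple $(\nu,\nu_0,\nu_1)$ constructed in Lemma 1, taken from a fixed finite list.

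Under prior $i\in\{0,1\}$, draw pairs $(u_c,\xi_c)$ independently across cells, with $\xi_c\in\{-1,0,1\}$ and
$$
u_c\sim\nu,\qquad \Pr(u_c\in\cdot\,,\xi_c=1)=\Pr(u_c\in\cdot\,,\xi_c=-1)=\nu_i/2.
$$
Let $\tilde f$ equal $u_c$ on $\mathcal C_c$ and one elsewhere. Define $P$ by
$$
f=\tilde f\Big/\!\int\tilde f,\qquad \tau=\tau^0+\sum_c\xi_cg_c,\qquad Y\in\{-1,1\},\qquad E(Y\mid A,X)=A\tau(X).
$$
By Chebyshev's inequality, $\int\tilde f\to1$ in probability. Thus (A1) holds with prior probability tending to one.

**Lemma 2.** *Suppose $nv_c\le1$ whenever $J_c\ge1$, and $\sum_ca^4(nv_c)^{J_c+2}\to0$. Then the total variation distance between the two mixtures of $P^n$ tends to zero.*

*Proof.* Let $P^0$ be the law with uniform covariates and CATE $\tau^0$. Put $z_c=AYg_c(X)/\{1+AY\tau^0(X)\}$. Then $|z_c|\le2a$, and $z_c$ has mean zero under $P^0$.

Suppose we observe a Poisson process with intensity $2n(\int\tilde f)P$. With probability tending to one it has at least $n$ points, and $n$ randomly selected points then have law $P^n$. It therefore suffices to compare the two Poisson mixtures. Under each, the cells are independent.

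Fix a cell, drop its index, and put $\omega=2nv$. Relative to the Poisson process with intensity $2nP^0$, a configuration of $l$ points in the cell has density $e^{-\omega(u-1)}u^l\prod_{j=1}^l(1+\xi z_j)$. Averaging over prior $i$ gives
$$
p_i=\int e^{-\omega(u-1)}u^l\,d\nu+S\int e^{-\omega(u-1)}u^l\,d\nu_i,
$$
where
$$
S=\tfrac12\Big\{\prod_j(1+z_j)+\prod_j(1-z_j)\Big\}-1.
$$
Here $S=0$ for $l\le1$, and always $|S|\le4a^22^l$.

If $J\ge1$, then $\omega\le2$ and $p_0\ge e^{-2M}(m/2)^l$. For $2\le l\le J+1$, expand $e^{-\omega u}$ to degree $J+1-l$. By Lemma 1, the polynomial part cancels from $p_1-p_0$. Hence for every $l\ge2$,
$$
|p_1-p_0|\le C^la^2\omega^{(J+2-l)_+}.
$$
Since $l+2(J+2-l)_+\ge J+2$, the chi-squared divergence in the cell is at most
$$
a^4\sum_{l\ge2}\frac{C^l}{l!}\,\omega^{l+2(J+2-l)_+}\le Ca^4\omega^{J+2}.\tag{9}
$$

If $J=0$, then $p_1=1+S$ and $p_0=1+S/\lambda\ge1-1/\lambda$, so the divergence is at most $E(S^2)$. The exponential formula for Poisson processes gives
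$$
E(S^2)=\cosh\Big(2n\int z^2dP^0\Big)-1\le\cosh(4a^2\omega)-1.
$$
The hypothesis implies $a^2\omega\to0$, so the final bound in (9) holds again.

The divergence between the full mixtures is $\prod_c(1+\chi_c^2)-1$, which tends to zero. ∎

The proof is unchanged if $\nu_0$ and $\nu_1$ are exchanged in some cells with $J_c\ge1$. Cells that have the same prior under both hypotheses contribute nothing, and are exempt from both conditions of the lemma.

### B.3 Proof of Theorems 3(i) and 4(i)

If $\gamma\ge p/4$, then $t_{J+1}=t_1$ and the case $J=0$ implies the others. We may thus assume $J=0$ or $\gamma<p/4$. In both cases $t_{J+1}=n^{-r_{J+1}}$.

Apply Lemma 1 with $\mathrm{OR}<\lambda<\Lambda_J^2$. Pick $j\in s$ and $j'\notin s$. Let $B$ be a nonzero smooth function with compact support in $(0,1)^p$, with $|B|\le1$ and $\int B\,dx_j\equiv0$. The cells are the cubes of a grid of side $h$, with lower corners $x_c$. Set
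$$
g_c(x)=aB\{(x-x_c)/h\},\qquad \tau^0(x)=a\beta x_{j'},
$$
where $a^2=C_0\theta_n$ and $1/h=\lfloor(c_0/a)^{1/\gamma}\rfloor$.

The density is constant on each cube, so $\tau_s=\tau^0$. The Hölder norm of $\sum\xi_cg_c$ is at most $Cah^{-\gamma}\le Cc_0$. Thus (A2) holds for small $c_0$ and large $n$. Under prior $i$, the law of large numbers gives
$$
\Theta_s/a^2\to\int B^2\int u\,d\nu_i,\qquad V_s/a^2\to\beta^2/12.
$$

The two limits of the odds $\Theta_s/V_s$ have ratio $\lambda>\mathrm{OR}$. We can therefore choose $\beta>0$ so that the limit of $\Psi_s$ is below $\psi_0$ under prior 0 and above $\psi_1$ under prior 1. For large $C_0$, we also have $\Theta_p\ge\theta_n$ with probability tending to one.

Each cell has volume $v\asymp\theta_n^{p/(2\gamma)}$, and there are $1/v$ cells. Hence
$$
\sum_ca^4(nv)^{J+2}\asymp\big(\theta_nn^{r_{J+1}}\big)^{2+(J+1)p/(2\gamma)}\to0.\tag{10}
$$
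If $J\ge1$, then $r_{J+1}>2\gamma/p$, so $nv\to0$. Lemma 2 applies. Conditioning each prior on its hypothesis changes the mixture by $o(1)$ in total variation, which proves Theorem 3(i).

For Theorem 4(i), take $0<\delta<\rho^J$, $\psi_0=(1-\delta)/2$ and $\psi_1=(1+\delta)/2$. Then $\mathrm{OR}<\Lambda_J^2$. We may restrict attention to estimators with values in $[0,1]$, whose means under the two mixtures differ by $o(1)$. The two Bayes risks therefore sum to at least $\delta-o(1)$. Let $\delta\uparrow\rho^J$. ∎

### B.4 Lower bound in Theorem 5

Choose $\lambda_1,\lambda_2$ with $\lambda_1\lambda_2>\lambda^2$ as follows. If $J_i$ is finite, take $1<\lambda_i<\Lambda_{J_i}^2$ and the measures of Lemma 1. If $J_i=\infty$, take $\lambda_i=1$ and $\nu=\nu_0=\nu_1=\delta_1$.

Write $x=(x^{(1)},x^{(2)})$. Let $E_i=[0,\zeta]\times[0,1]^{p_i-1}$, where $1/\zeta$ is a large fixed integer. Tile $E_i$ by cubes of side $h$, where $\zeta/h$ is an integer. The cells of family $i$ are the products of these cubes with the complement of $E_{3-i}$ in the other group. All the cells are disjoint.

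Let $B_i$ be a nonzero smooth function with compact support in $(0,1)^{p_i}$, with $|B_i|\le1$ and $\int B_i=0$. Let $\chi_i$ be a nonzero smooth function with values in $[0,1]$ that vanishes on $E_i$. Set $\tau^0=0$ and, in family $i$,
$$
g_c(x)=a_iB_i\{(x^{(i)}-x_c)/h\}\,\chi_{3-i}(x^{(3-i)}).
$$

The reduced CATE of group $i$ vanishes outside $E_i$, because $\int B_{3-i}=0$. On the cube indexed by $c$ it equals
$$
\xi_ca_iB_i\{(x^{(i)}-x_c)/h\}\,\frac{u_c\int\chi_{3-i}}{(1-\zeta)u_c+\zeta}.
$$
The marginal density there is $\{(1-\zeta)u_c+\zeta\}/\int\tilde f$. If family $i$ uses $\nu_j$, it follows that
$$
\frac{V^{(i)}}{a_i^2}\to\zeta\int B_i^2\,\Big(\int\chi_{3-i}\Big)^2\int\frac{u^2}{(1-\zeta)u+\zeta}\,d\nu_j
$$
in probability. The ratio $\lambda_i'$ of the limits for $j=1$ and $j=0$ tends to $\lambda_i$ as $\zeta\to0$. Fix $\zeta$ with $\lambda_1'\lambda_2'>\lambda^2$.

One prior uses $\nu_1$ in family 1 and $\nu_0$ in family 2. The other reverses these choices. Choose $a_1/a_2$ so that the two limits of $V^{(1)}/V^{(2)}$ are $(\lambda_1'\lambda_2')^{1/2}$ and its reciprocal. Take the $a_i^2$ to be large multiples of $\theta_n$, and then take $h\asymp\theta_n^{1/(2\gamma)}$ with a large enough constant. All three Hölder conditions hold, and each prior satisfies its hypothesis with probability tending to one.

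A finite step requires $\gamma<p_i/4$. For such a family, $nv\to0$ and (10) holds with $(p_i,J_i)$ in place of $(p,J)$. Lemma 2 completes the proof. ∎

### B.5 Proof of Theorem 6

Set $m=2\epsilon$ and $M=2-2\epsilon$. Repeat Section B.3 with $f\equiv1$ and $\pi=u_c/2$ on cell $c$, taking propensity score $1/2$ in $P^0$. Nothing changes when $J=0$. For $J\ge1$, two points need checking.

First, $\Theta_s/a^2$ now tends to $\int B^2$ times the total mass of $\nu_i$. Apply (8) to $Q(u)=\{1-\prod_j(1-u/u_j)\}/u$ to obtain
$$
\sum_i\frac{\sigma_i}{u_i}=\sum_i\frac1{u_i}\ge\frac1{u_0}\ge e_J'\sum_i\frac{|\sigma_i|}{u_i}.
$$
The positive and negative parts in Lemma 1 therefore have total masses in ratio at least $(1+e_J')/(1-e_J')$. The lemma thus holds with total masses in place of first moments.

Second, suppose a cell contains $l$ points, of which $l_1$ are treated. The factor $e^{-\omega(u-1)}u^l$ in Lemma 2 becomes $u^{l_1}(2-u)^{l-l_1}$. We have $S=0$ unless $l_1\ge2$, and in that case this factor is a linear combination of $u^2,\dots,u^l$. Hence $p_1=p_0$ for $l\le J+1$. For larger $l$, we have $|p_1-p_0|\le C^la^2$ and $p_0\ge C^{-l}$. The divergence in the cell is again at most $Ca^4\omega^{J+2}$, and the rest of the argument applies. ∎

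## Appendix C: Proof of Theorem 1

Take uniform covariates and $\tau=\sum_c\xi_cg_c$, with the bumps and outcomes of Section B.3 and independent uniform signs $\xi_c$. Choose $a^2\int B^2=\theta_n$, so that $\Theta_p=\theta_n$. With $v=h^p$, the assumptions give $nva^2\to0$ and $n^{-1/2}\ll a$.

The sample mean minimizes the sum of squares, so
$$
\hat\Theta_p\le n^{-1}\sum_i(2\hat\varphi_i\hat\tau_i-\hat\tau_i^2).\tag{11}
$$

Fix a fold. Given its training data, the signs are independent, with means
$$
\bar\xi_c=\tanh\Big[\sum_{i\ \rm training}\operatorname{artanh}\{A_iY_ig_c(X_i)\}\Big].
$$
Given the signs, the summands are independent, and each has mean and second moment $O(va^2)$. Thus $E\bar\xi_c^2\le C\{nva^2+(nva^2)^2\}\to0$, and $\bar\tau=\sum\bar\xi_cg_c$ has norm $o_P(a)$.

Given the training data, $\langle\tau-\bar\tau,\hat\tau\rangle$ has mean zero and variance at most
$$
\sum_c\langle g_c,\hat\tau\rangle^2\le a^2v\|\hat\tau\|^2.
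$$
Consequently $\langle\tau,\hat\tau\rangle=\|\hat\tau\|\,o_P(a)$.

Given the signs and the training data, the fold average of the terms in (11) has mean $2\langle\tau,\hat\tau\rangle-\|\hat\tau\|^2$ and variance at most $C\|\hat\tau\|^2/n$. It is therefore at most $2\|\hat\tau\|\delta_n-\|\hat\tau\|^2\le\delta_n^2$ for some $\delta_n=o_P(a)$.

Summing over the folds shows that the prior average of $E\min\{1,\max(\hat\Theta_p,0)/\theta_n\}$ tends to zero. For each $n$, some choice of signs does no worse than this average, and it defines $P_n$. ∎
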